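# Separable Convex Programs: Small Backward Error from a Data-Independent Number of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the objective of a linear program in $n$ nonnegative variables be perturbed by $\sum_j g_j(x_j)$, where each $g_j$ is closed, convex, nonnegative and zero at the origin. Assuming that a Karush–Kuhn–Tucker point exists, we compute an exact solution of a program with the same constraints and linear costs, in which each $g_j$ is rescaled horizontally and vertically by a factor of at most $1+\delta$. The method uses linear programs, real arithmetic operations, and scalar equations involving one $g_j$ at a time. The number of each is polynomial in $n$ and $\log(2/\delta)$, independently of the matrix, the right-hand side, the costs and the functions. For matrices with small integer entries, and for real matrices with at most two nonzeros per column, the linear programs can themselves be solved within such a bound. We apply the result to finite perturbation and least $p$-norm solutions of linear programs.

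**Key words.** Finite perturbation, separable convex programming, strongly polynomial reduction, backward error

**Abbreviated title.** Separable Convex Programs

## 1 Introduction

This work starts from a computational difficulty with the finite perturbation property. Adding a sufficiently small multiple $\epsilon\theta$ of a suitable convex function to the objective of a linear program selects a solution that minimizes $\theta$ [10]. Ferris and Mangasarian [5] carried this property over to convex programs by a linearization criterion, and Friedlander and Tseng [6] characterized it by the existence of a multiplier. The admissible $\epsilon$, however, may be arbitrarily small. A point with nearly optimal objective value may then retain no trace of $\theta$, and the same difficulty recurs inside $\theta$ if its terms have very different sizes. We ask whether every term can be resolved on its own scale by a number of linear programs that depends neither on $\epsilon$ nor on the other data. For separable functions we show that it can.

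Our subject is the program

$$\underset{x\in S}{\text{minimize}}\quad \langle c,x\rangle+\sum_{j=1}^n g_j(x_j),\qquad S:=\{x\mid Ax=b,\ x\ge0\}. \tag{1}$$

Here $A$ is a real $m\times n$ matrix with $m\le n$. Each $g_j:\mathbb R\to[0,\infty]$ is closed and convex, vanishes at $0$, and is infinite to the left of $0$. We assume that (1) has a Karush–Kuhn–Tucker point, that is, some $x\in S$ and $\pi$ with $(A^T\pi-c)_j\in\partial g_j(x_j)$ for all $j$. This holds whenever (1) has a solution and the $g_j$ are finite on $[0,\infty)$.

For $0<\delta\le1$, a **$\delta$-stretch** of (1) is a program obtained by replacing each $g_j$ with

$$\tilde g_j(s)=\beta_j\,g_j(\alpha_js),\qquad (1+\delta)^{-1}\le\alpha_j,\beta_j\le1+\delta .$$

The data $A,b,c$ are unchanged. If $g_j$ is a power or a polynomial, a stretch only makes a relative change in its coefficients.

The functions are accessed through the sets

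$$\Gamma_j:=\{(u,v)\ge0\mid v\in\partial g_j(u)\}.$$

We are told which $\Gamma_j$ are coordinate half-axes. For any other $j$, a **query** returns a point of $\Gamma_j$ on a given line $u=t$, line $v=t$, or hyperbola $uv=t$, or reports that there is none. For $uv=0$ it returns the largest such point. Thus a query solves one monotone scalar equation. A **linear program on $A$** has the form

$$\min\{\langle \hat c,\xi\rangle\mid B\xi=b,\ 0\le\xi\le d\},$$

where each column of $B$ is a column of $A$ and entries of $d$ may be infinite. Solving it means finding an optimal primal–dual pair or a Farkas certificate of primal or dual infeasibility.

The main result, Theorem 8, finds an exact solution of a $\delta$-stretch of (1) with $n^{O(1)}+O(n^2\log(2/\delta))$ linear programs on $A$. Their sizes, the number of queries and the remaining work are polynomial in $n$ and $\log(2/\delta)$. No starting point or bound on the solution is needed.

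The closest earlier result is that of Hochbaum and Shanthikumar [8], who reduce separable convex programming to linear programming. Their linear programs grow with the subdeterminants of $A$, and their number grows with the logarithm of a bound on the variables divided by an absolute tolerance. The polynomial methods of Karzanov and McCormick [9] and Chubanov [1] also depend on the magnitudes of the data. Végh [16] removes this dependence for quadratic costs on networks, and for other network costs given oracles for certain multivariate subproblems. Cui, Li and Miao [2] remove it for separable quadratic costs and small integer matrices. The last two results give exact solutions, so within their scope their conclusions are stronger than ours.

For nonquadratic costs, Hochbaum [7] showed that rational arithmetic alone cannot give a data-independent bound, even for approximate solutions. Our result confines this obstruction, for the present notion of error, to scalar equations. Some such operation is necessary. Solving a stretch of $\min_{x\ge0}x^3/3-tx$ approximates $\sqrt t$ within a constant factor, whereas a bounded number of rational operations and comparisons produces one fixed rational function of $t$ for all large $t$. Linear programming is also necessary, since it is the case in which all $g_j$ vanish on $[0,\infty)$.

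Two qualifications should be kept in mind. First, we count operations on real numbers and make no claim about bit complexity. Second, errors are relative to the origin of $\Gamma_j$. Any closed proper convex function of one variable can be put in the form (1) by choosing a point on the graph of its subdifferential, subtracting the tangent there, and splitting the variable at that point. The guarantee is then relative to the chosen point.

In Section 2 we find where a monotone path enters a polyhedron, in a number of steps independent of all magnitudes. Section 3 uses this to remove the nonlinear terms of (1) one at a time. Section 4 gives the applications.

A few conventions are used throughout. Vectors are ordered componentwise, $p\vee q$ is the componentwise maximum, and $p_+:=p\vee0$. Two points are **comparable** if one is at most the other. Points $p,q\ge0$ are **$\sigma$-close** if $\sigma^{-1}p\le q\le\sigma p$, and a point is $\sigma$-close to a set if it is $\sigma$-close to one of its members. For $p\in\mathbb R^2$ we put $a(p):=p_1p_2$. If $p\le q$, the **cell** $[p,q]$ is the rectangle with these corners, and its area is $a(q-p)$.

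## 2 Finding a scale without bounds on the data

We begin by showing that rational functions of moderate size, evaluated at a fixed real point, cannot sustain repeated squaring for long. This is a nonlinear counterpart of Goemans's lemma on geometrically decreasing subset sums, which Radzik [12] used in fractional optimization. The pigeonhole construction of a polynomial relation is classical; Strassen [14] applied it to rapidly growing sequences.

An integer polynomial has **size** at most $D$ if it has at most $D$ variables, degree at most $D$, and coefficients whose absolute values sum to at most $2^D$.

**Lemma 1** *Let $D\ge2$ and $\zeta\in\mathbb R^D$. Let $r_i=P_i(\zeta)/R_i(\zeta)$ for $i=1,\dots,L$, where $P_i,R_i$ have size at most $D$ and $R_i(\zeta)\ne0$. If $r_1\ge2$ and $r_{i+1}\ge r_i^2$ for all $i<L$, then $L=O(D^2\log D)$, uniformly in $\zeta$.*

**Proof** Put $s=D+2$, and let $K=2^\kappa$ be the least power of two exceeding $(3sD)^{D+1}$. We show that $L\le s\kappa$. Otherwise, keeping every $\kappa$th term and renumbering gives $r_1,\dots,r_s$ with $r_{i+1}\ge r_i^K$.

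Consider the $K^s$ polynomials

$$F_\nu=\prod_{i=1}^sP_i^{\nu_i}R_i^{K-1-\nu_i},\qquad \nu\in\{0,\dots,K-1\}^s.$$

The sum of any subfamily has degree at most $sKD$ and integer coefficients of absolute value at most $K^s2^{sKD}$. There are at most $(3sKD)^D$ possible monomials and at most $2^{3sKD}$ possible values for each coefficient. Since $(3sKD)^{D+1}<K^s$, two of the $2^{K^s}$ subfamilies have the same sum. Evaluating at $\zeta$ and dividing by $\prod_iR_i(\zeta)^{K-1}$ gives

$$\sum_\nu e_\nu r_1^{\nu_1}\cdots r_s^{\nu_s}=0,\qquad e_\nu\in\{0,1,-1\}\text{ not all zero}. \tag{2}$$

Order the monomials by $\sum_i\nu_iK^{i-1}$. The ratio of two consecutive ones is $r_i/\prod_{l<i}r_l^{K-1}$ for some $i$, and this is at least $r_1\ge2$. The largest monomial present in (2) therefore exceeds the sum of all the smaller ones, a contradiction. ∎

Let $Q\subseteq\mathbb R^N_+$ be a nonempty polyhedron with $Q+\mathbb R^N_+=Q$. A **test** for $Q$ takes $w\ge0$ and either confirms that $w\in Q$ or returns $(\lambda,\lambda_0)$ with

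$$\langle\lambda,w\rangle<\lambda_0\le\langle\lambda,w'\rangle\qquad\forall w'\in Q. \tag{3}$$

Necessarily $\lambda\ge0$ and $\lambda_0>0$. The test has **size** $D\ge\max\{N,2\}$ if there is a fixed $\zeta\in\mathbb R^D$ such that, up to a common factor, the entries of each returned $(\lambda,\lambda_0)$ are values at $\zeta$ of polynomials of size at most $D$.

Let $\gamma:[0,\infty)\to\mathbb R^N_+$ be continuous and nondecreasing. Assume that $\gamma(0)\notin Q$ and that $\gamma$ eventually enters $Q$, and put

$$t^*:=\min\{t\mid\gamma(t)\in Q\},\qquad\gamma^*:=\gamma(t^*).$$

We suppose that we can evaluate $\gamma(t)$ and a number $\tau_k(q)$ defined as follows. It is $0$ if $\gamma_k(0)\ge q$. It is $\infty$ if $\gamma_k(t)<q$ for all $t$. Otherwise it is some $t$ with $\gamma_k(t)=q$.

The next lemma turns a vector of guesses into information about one coordinate of $\gamma^*$. Although $\gamma$ is arbitrary, the lower bounds it produces are numbers to which Lemma 1 applies.

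**Lemma 2** *Given $q\in\mathbb R^N_+$, at most one test and $O(N)$ evaluations produce an index $k$ and one of the following answers:*

*(i) the assertion $\gamma_k^*\le q_k$, where $q_k>0$;*

*(ii) a number $\mu=\lambda_0/(2N\lambda_k)$, formed from an output of the test, with $q_k/(2N)<\mu\le\gamma_k^*$.*

**Proof** Let $t=\max_k\tau_k(q_k)$. If $t=\infty$, answer (i) holds for a maximizing index. If $t<\infty$ and $\gamma(t)\in Q$, then $t\ge t^*>0$, and a maximizing index satisfies $\gamma_k^*\le\gamma_k(t)=q_k$. In both cases $q_k>0$, because $\tau_k(0)=0$.

Otherwise the test returns (3) for $w=\gamma(t)\ge q$. For each $k$ with $\lambda_k>0$ put $\mu_k=\lambda_0/(2N\lambda_k)$. Since $\lambda_kq_k<\lambda_0$, we have $\mu_k>q_k/(2N)$. Since $\langle\lambda,\gamma^*\rangle\ge\lambda_0$, some $l$ has $\gamma_l^*>\mu_l$, and so $\tau_l(\mu_l)\le t^*$. An index $k$ minimizing $\tau_k(\mu_k)$ therefore satisfies $\mu_k\le\gamma_k^*$. ∎

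We can now locate the entry into $Q$, up to a small relative change in each coordinate.

**Theorem 3** *Under the above assumptions, and for $0<\delta\le1$, one can compute $t\ge0$ and $w$ such that*

$$\gamma(t)\notin Q,\qquad w\in Q,\qquad\gamma(t)\le w\le(1+\delta)\gamma(t). \tag{4}$$

*If a number $T$ with $\gamma(T)\in Q$ is supplied, one can also ensure $w\le\gamma(T)$. The computation uses $D^{O(1)}+O(N\log(2/\delta))$ tests. The number of evaluations and arithmetic operations is polynomial in $D$ and $\log(2/\delta)$.*

**Proof** We first bracket one coordinate of $\gamma^*$ within a factor $O(N^2)$. Put $C=4N$. We run a separate search for each coordinate. Each search has a current guess $q_k$, initially $0$. We apply Lemma 2 repeatedly, each time updating only the search that receives the answer.

The first answer to search $k$ is a number $\mu>0$. From then on it keeps three numbers

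$$\beta\le l\le\gamma_k^*\le h,$$

starting with $\beta=l=\mu$ and $h=\infty$. Write $\rho=l/\beta$ and $W=h/\beta$. The guess is $q_k=Cl^2/\beta$, and the updates are these.

- On answer (i), set $h:=q_k$ and then $\beta:=l$.
- On answer (ii), set $l:=\mu$. If now $\rho^2>W$, also set $\beta:=l$.

Each assignment $\beta:=l$ starts a new phase. We stop as soon as some search has $W<2C^2$.

The numbers $\beta$ and $l$ are answers of type (ii), and a finite $h$ is formed from two such answers. Hence $\rho$ and every finite $W/C^2$ are ratios of values at $\zeta$ of polynomials of size $O(D)$. Let $L=O(D^2\log D)$ be the corresponding bound from Lemma 1.

A phase starts with $\rho=1$, and each answer (ii) replaces $\rho$ by a number greater than $2\rho^2$. A phase therefore contains at most $L+1$ answers.

Whenever a guess is made, $\rho^2\le W$. A phase ending with answer (i) replaces $W$ by $C\rho\le C\sqrt W$. A phase ending with answer (ii) replaces $W$ by $W/\rho<\sqrt W$. Thus $W$ is finite after the first phase, and each later phase replaces $W/C^2$ by at most its square root. Applying Lemma 1 to these values in reverse order shows that a search has at most $L+2$ phases. So we stop after $O(NL^2)$ applications of Lemma 2, with an index $k$ for which

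$$0<\beta\le\gamma_k^*\le h<2C^2\beta.$$

Next we bisect. Reset $l:=\beta/2$, so that $\gamma(\tau_k(l))\notin Q$. For $q=(l+h)/2$, set $l:=q$ if $\tau_k(q)$ is finite and $\gamma(\tau_k(q))\notin Q$. Otherwise $\gamma_k^*\le q$, and we set $h:=q$. After $O(\log(2N/\delta))$ steps, $h\le(1+\delta)l$. With $t_0=\tau_k(l)$ this gives

$$t_0<t^*,\qquad\gamma_k^*\le h\le(1+\delta)\gamma_k(t_0). \tag{5}$$

If $T$ is supplied, replace $h$ by $\min\{h,\gamma_k(T)\}$, which preserves (5).

Finally, fix $w_k=h$. Let $Q'$ be the corresponding section of $Q$, and let $\gamma'(s)$ be $\gamma(t_0+s)$ with coordinate $k$ deleted. By (5), $\gamma'(t^*-t_0)\in Q'$. Adjoining $h$ to $\zeta$ gives a test for $Q'$ of size $D+1$.

If $\gamma'(0)\in Q'$, as is always the case when $N=1$, take $s=0$ and $w'=\gamma'(0)$. Otherwise obtain $s$ and $w'$ by induction on $N$, using $T-t_0$ if $T$ is supplied. In either case $t:=t_0+s$ lies in $[t_0,t^*)$. Hence $\gamma(t)\notin Q$, and (5) gives $\gamma_k(t)\le h\le(1+\delta)\gamma_k(t)$. Inserting $h$ into $w'$ yields (4). There are at most $N$ levels of induction, each with a test of size at most $2D$, which proves the bounds. ∎

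## 3 Separable programs without bounds on the data

In this section we work with the sets $\Gamma_j$ in place of the functions. This viewpoint, and the approximation of such sets by staircases, go back to Minty [11].

A **curve** is a totally ordered subset of $\mathbb R^2_+$ that meets each line $u+v=t$, $t\ge0$, exactly once. The curves are precisely the sets $\Gamma_j$ arising from functions of the kind allowed in (1) [13, Section 24]. A **staircase** is a curve made of finitely many horizontal and vertical segments, the last of which is a ray. Any finite totally ordered subset of $\mathbb R^2_+$ lies on a staircase.

If all the curves are staircases, (1) is a linear program on $A$. Each horizontal segment of $\Gamma_j$, of height $v$ and length $d$, contributes a copy of column $j$ with cost $c_j+v$ and upper bound $d$.

An **equilibrium** is a family $z$ of points $z_j=(x_j,y_j)\in\mathbb R^2_+$ such that $x$ minimizes $\langle c+y,\cdot\rangle$ over $S$. We first record some elementary facts.

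**Lemma 4**

*(a) If $z$ is an equilibrium with $z_j\in\Gamma_j$ for all $j$, then $x$ solves (1). A Karush–Kuhn–Tucker point $(x,\pi)$ gives such an equilibrium with $y=(A^T\pi-c)_+$.*

*(b) Any two equilibria satisfy $\sum_ja(z'_j-z_j)\le0$.*

*(c) If $r\in[p,q]$ and $r'$ is comparable with $p$ and $q$, then $a(r'-r)\ge-a(q-p)$.*

**Proof** The first assertion of (a) follows from the subgradient inequality. For the second, a negative subgradient of $g_j$ occurs only at $0$, where $0$ is also a subgradient. Hence $z_j\in\Gamma_j$, and $c+y-A^T\pi$ is nonnegative and complementary to $x$. Part (b) is the sum of the two optimality inequalities. In (c), either $r'\in[p,q]$ or $r'$ is comparable with $r$. ∎

Fix $0<\delta\le1$. Call a cell $[p,q]$ with corners on a curve $\Gamma$ **thin** if $q_1\le(1+\delta)p_1$ or $q_2\le(1+\delta)p_2$. Every point of a thin cell is $(1+\delta)$-close to $\Gamma$: in the first case use a point of $\Gamma\cap[p,q]$ with the same second coordinate, and in the other case interchange the coordinates.

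**Lemma 5** *Let $q$ be a point of a curve $\Gamma$ with $a(q)>0$, and let finitely many points of $\Gamma$ be marked. Four queries suffice to construct the following.*

*(a) A point $q^-\in\Gamma$ with $q^-\le q/(1+\delta)$ such that $[q^-,q]$ is thin.*

*(b) A staircase starting at $q$ and passing through all marked points above $q$, called the **cap** at $q$. Either all its points are $(1+\delta)$-close to $\Gamma$, or it contains a known point $q^+\in\Gamma$ with $q^+\ge(1+\delta)q$, and all its points below $q^+$ are $(1+\delta)$-close to $\Gamma$.*

**Proof** For (a), query the lines $u=q_1/(1+\delta)$ and $v=q_2/(1+\delta)$, and take the smaller answer.

For (b), query $u=(1+\delta)q_1$ and $v=(1+\delta)q_2$. If both lines meet $\Gamma$, let $q^+$ be the larger answer. Then $[q,q^+]$ is thin, and any staircase through $q$, $q^+$ and the marked points above $q$ will do.

If the first line misses $\Gamma$, then above $q$ the curve stays in the strip $q_1\le u<(1+\delta)q_1$ and takes every height $v\ge q_2$. Pass through the marked points and end with a vertical ray. This staircase stays in the same strip, so all its points are $(1+\delta)$-close to $\Gamma$. The remaining case is symmetric. ∎

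The algorithm passes through a sequence of **states**. A state consists of a set $J\subseteq\{1,\dots,n\}$, an explicit staircase $\Gamma_j$ for each $j\notin J$, and, for each $j\in J$, a curve $\Gamma_j$ that is not a half-axis and carries finitely many marked points. An equilibrium is **consistent** if $z_j\in\Gamma_j$ for all $j\notin J$. We require of every state that

$$\text{some consistent equilibrium has each }z_j,\ j\in J,\text{ below a point of }\Gamma_j. \tag{6}$$

A **$\sigma$-solution** of the state is a consistent equilibrium such that each $z_j$, $j\in J$, is $\sigma$-close to $\Gamma_j$ and comparable with all its marked points. The marks will prevent later approximations from invalidating earlier ones.

For a given state, let $H(x)$ equal $\langle c,x\rangle$ plus the piecewise linear functions belonging to the staircases $\Gamma_j$, $j\notin J$, with $H=\infty$ outside $S$. By the subgradient inequality, a consistent equilibrium minimizes $H(x')+\langle y_J,x'_J\rangle$ at $x'=x$. For $u,v\in\mathbb R^J_+$ define

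$$\phi(u):=\inf\{H(x)\mid x_J\le u\},\qquad\psi(v):=\inf_x\{H(x)+\langle v,x_J\rangle\},$$

$$Q:=\{(u,v)\ge0\mid\phi(u)\le\psi(v)\}.$$

By (6), $\phi>-\infty$ and $\psi<\infty$, so both are finite on $Q$. We write a point of $Q$ as $w=(w_j)_{j\in J}$, with $w_j=(u_j,v_j)$.

**Lemma 6** *Let $z$ be a consistent equilibrium. Then $(z_j)_{j\in J}\in Q$, and*

$$\sum_{j\in J}a(z_j-w_j)\le\sum_{j\in J}a(w_j)\qquad\forall w\in Q. \tag{7}$$

*Moreover, $Q$ is a polyhedron closed under increasing coordinates. It has a test that solves two linear programs on $A$. The size of the test and its remaining arithmetic are polynomial in $n$ and the number of staircase segments.*

**Proof** The first assertion follows from $\phi(x_J)\le H(x)\le H(x)+\langle y_J,x_J\rangle=\psi(y_J)$. For $w=(u,v)\in Q$,

$$H(x)+\langle y_J,x_J\rangle\le\phi(u)+\langle y_J,u\rangle\le H(x)+\langle v,x_J\rangle+\langle y_J,u\rangle,$$

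which is (7).

Expand the staircases into columns, giving data $B,\hat c,d$. By linear programming duality, $w\ge0$ belongs to $Q$ exactly when the following system is solvable:

$$\begin{gathered}
B\xi=b,\qquad0\le\xi\le d,\qquad\xi_J\le u,\\
B^T\pi-\varrho\le\hat c+v,\qquad\varrho\ge0,\\
\langle\hat c,\xi\rangle\le\langle b,\pi\rangle-\langle d,\varrho\rangle.
\end{gathered}$$

Here $v$ is extended by zeros, and $\varrho$ has components only for the finite upper bounds. Write the system as $GX\le r+Rw$. The entries of $G,r,R$ are $0$, $\pm1$, or signed entries of $B,b,\hat c,d$, and $R\ge0$. This proves the assertion on the shape of $Q$.

To test $w$, solve the programs defining $\phi(u)$ and $\psi(v)$. If $w\notin Q$, they supply a vector $\omega\ge0$ with

$$G^T\omega=0,\qquad\langle\omega,r+Rw\rangle=-1. \tag{8}$$

Indeed, if $\phi(u)=\infty$ or $\psi(v)=-\infty$, we use the returned Farkas certificate. Otherwise the optimal pairs derive $\langle\hat c,\xi\rangle\ge\phi(u)$ from the first line and $\langle b,\pi\rangle-\langle d,\varrho\rangle\le\psi(v)$ from the second, contradicting the third.

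By Gaussian elimination, reduce $\omega$ to a basic nonnegative solution of (8). The rows of $G$ in its support then have a one-dimensional space of dependencies. Hence $\omega$ is proportional to a vector whose nonzero entries are signed minors of $G$. Return $\lambda=R^T\omega$ and $\lambda_0=-\langle\omega,r\rangle$. These satisfy (3). Up to a common factor they are integer polynomials, of polynomial size, in the entries of $B,b,\hat c,d$, which do not depend on $w$. ∎

The following lemma removes one nonlinear term. Theorem 3 finds an area $t$ that some pair $(x_k,y_k)$ must reach. We then solve the problem to an accuracy much finer than $t$, which confines that pair to a few thin cells.

**Lemma 7** *From a state with $J\ne\emptyset$ one can compute either a $(1+\delta)$-solution, or a state with one index fewer in $J$ such that, for every $\sigma\ge1$, each $\sigma$-solution of the new state is a $(1+\delta)^3\sigma$-solution of the old one.*

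**Proof** *Step 1: finding the scale.* Let $\gamma_j(t)$ be the largest point $p\in\Gamma_j$ with $a(p)=t$. The path $\gamma=(\gamma_j)_{j\in J}$ is continuous and nondecreasing, and queries provide the evaluations required in Section 2. By (6) and Lemma 6, it enters $Q$.

If $\gamma(0)\in Q$, put $t=0$ and $w=\gamma(0)$. Otherwise consider the numbers $a(p)$, for all marked points $p$, together with $0$. Let $t_0$ be the largest of them with $\gamma(t_0)\notin Q$, and let $T$ be the next one, if there is one. Theorem 3, applied to the path starting at $t_0$, gives $t\ge t_0$ and $w$ satisfying (4), with $w\le\gamma(T)$ if $T$ exists. In either case, every marked point of $\Gamma_j$ is below $\gamma_j(t)$ or above $w_j$.

For $j\in J$, form a curve $\Gamma'_j$ as follows. Follow $\Gamma_j$ to $\gamma_j(t)$, go to $w_j$ by a horizontal and a vertical segment, and continue along

$$\{p\vee w_j\mid p\in\Gamma_j,\ p\ge\gamma_j(t)\}.$$

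This curve contains all marked points, and each of its points is $(1+\delta)$-close to $\Gamma_j$.

Suppose $t=0$. Write $w=(u,v)$ and let $x$ attain $\phi(u)$. Since $u_jv_j=0$, we have $\langle v,x_J\rangle=0$, so $x$ also attains $\psi(v)$. A dual solution of the latter program gives, as in Lemma 4(a), a consistent equilibrium with $y_J=v$. Each $(x_j,v_j)$ lies on the axis segment $[0,w_j]\subseteq\Gamma'_j$. This is a $(1+\delta)$-solution. From now on, assume $t>0$.

*Step 2: capping the curves.* Let $Z_j\in\Gamma'_j$ satisfy $a(Z_j)=5nt/\delta^2$. Since $a(w_j)\le4t$, we have $Z_j\ge w_j$. Let $\Gamma''_j$ follow $\Gamma'_j$ to $Z_j$ and then follow the cap at $Z_j$. Mark the points $\gamma_j(t)$, $w_j$, $Z_j$ and, if it is defined, $Z_j^+$.

If a consistent equilibrium $z'$ has $z'_j$ comparable with $w_j$ for all $j\in J$, then every term on the left of (7) is nonnegative. Hence

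$$a(z'_j-w_j)\le4nt\qquad(j\in J). \tag{9}$$

In particular $z'_j\ge Z_j^+$ is impossible, since it would give $a(z'_j-w_j)\ge\delta^2a(Z_j)=5nt$.

*Step 3: refining.* We maintain a number $\eta>0$ and cells $[p_j,q_j]$, $j\in J$, of area at most $\eta$ and with corners on $\Gamma''_j$. Each cell either lies below $Z_j$ or is a single point of the cap. They have the following property.

**(P)** If $z'$ is a consistent equilibrium and each $z'_j$, $j\in J$, is comparable with $p_j$ and $q_j$, then for all $j\in J$,

$$z'_j\ge q_j\implies a(z'_j-q_j)\le n\eta,\qquad z'_j\le p_j\implies a(p_j-z'_j)\le n\eta.$$

By (9), we may start with $\eta=4t$ and $p_j=q_j=w_j$.

To halve $\eta$, divide the part of $\Gamma''_j$ between $0$ and $Z_j$ at the marked points and at $p_j,q_j$. Consecutive division points determine cells. Call such a cell $[p,q]$ **excluded** if

$$p\ge q_j\text{ and }a(p-q_j)>n\eta,\qquad\text{or}\qquad q\le p_j\text{ and }a(p_j-q)>n\eta.$$

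As long as some cell has area greater than $\eta/2$ and is not excluded, split it at a point of the curve on its vertical midline.

Each resulting cell has at most half the area of its parent, so the depth of splitting is $O(\log(2a(Z_j)/\eta))$. The total area of disjoint cells along a curve is at most the area of a cell enclosing them. Therefore, at each depth, at most $2n+1$ cells are split above $q_j$, at most $2n+1$ below $p_j$, and at most two between $p_j$ and $q_j$.

For each $j\in J$, take a staircase through the division points, followed by the cap. Together with the staircases for $j\notin J$, these define a linear program on $A$. The new staircases contain $w_j=(u_j,v_j)$, so their functions are finite on $[0,u_j]$ and have subgradient $v_j$ at $u_j$. Since $\phi(u)$ and $\psi(v)$ are finite, the program is feasible and bounded. Solving it gives a consistent equilibrium $z$ on these staircases.

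By (P), no $z_j$ lies in an excluded cell. Thus $z_j$ lies in a cell of area at most $\eta/2$, which becomes the new $[p_j,q_j]$, or on the cap, in which case we put $p_j=q_j=z_j$.

To verify (P) for the new cells, apply Lemma 4(b) to $z$ and $z'$. The terms with $j\notin J$ are nonnegative, since both points lie on $\Gamma_j$. The other terms are at least $-\eta/2$, by Lemma 4(c). Each term is therefore at most $n\eta/2$. As $p_j\le z_j\le q_j$, this gives (P) with $\eta/2$.

Repeat until

$$n\eta<\delta^2t/4. \tag{10}$$

This takes at least one and at most $O(\log(2n/\delta))$ repetitions. Let $z$ be the last equilibrium computed, and mark the final $p_j$ and $q_j$.

*Step 4: removing one index.* Since $\gamma(t)\notin Q$, Lemma 6 gives an index $k\in J$ with $z_k\not\le\gamma_k(t)$. The point $\gamma_k(t)$ was a division point, so $p_k\ge\gamma_k(t)$ and $a(p_k)\ge t$. The cell $[p_k,q_k]$ is thin, because its area is less than $\delta^2t$.

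Apply Lemma 5 to $\Gamma''_k$. Take a staircase $\Sigma$ through $p_k^-$, $z_k$ and all marked points up to $q_k$, and continue it by the cap at $q_k$. Every point of $\Sigma$ is $(1+\delta)$-close to $\Gamma''_k$, or is at most $p_k/(1+\delta)$, or is at least $(1+\delta)q_k$.

The new state has index set $J\setminus\{k\}$. It uses $\Sigma$ for $k$, the marked curves $\Gamma''_j$ for $j\in J\setminus\{k\}$, and the old staircases for $j\notin J$. The equilibrium $z$ shows that (6) holds.

Let $z'$ be a $\sigma$-solution of this state. It is consistent for the old state. Each $z'_j$, $j\in J$, is comparable with all marked points; for $j=k$ this holds because $\Sigma$ contains them. Thus (9) and (P) apply.

If $z'_k\ge(1+\delta)q_k$, then $a(z'_k-q_k)\ge\delta^2t$. If $z'_k\le p_k/(1+\delta)$, then $a(p_k-z'_k)\ge\delta^2t/4$. Both contradict (P) and (10). Hence every $z'_j$, $j\in J$, is $(1+\delta)\sigma$-close to a point $r_j\in\Gamma''_j$.

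If $Z_j^+$ is defined, Step 2 gives $z'_j\le Z_j^+$. So if $r_j\ge Z_j^+$, we may replace $r_j$ by $Z_j^+$ without losing closeness. Now $r_j$ is $(1+\delta)$-close to $\Gamma'_j$, whose points are $(1+\delta)$-close to $\Gamma_j$. Therefore $z'$ is a $(1+\delta)^3\sigma$-solution of the old state. ∎

Repeating this construction gives the main result.

**Theorem 8** *Suppose that (1) has a Karush–Kuhn–Tucker point, and let $0<\delta\le1$. A deterministic algorithm computes a $\delta$-stretch of (1) and an exact Karush–Kuhn–Tucker point of that stretch. It solves*

$$n^{O(1)}+O\big(n^2\log(2/\delta)\big)$$

*linear programs on $A$, each with $O(n^2\log(2n/\delta))$ columns. The number of queries, comparisons and further arithmetic operations is polynomial in $n$ and $\log(2/\delta)$. None of these bounds depends on the entries of $A,b,c$ or on the functions $g_j$.*

**Proof** Start with no marked points, and let $J$ consist of the indices whose curves are not half-axes. Lemma 4(a) gives (6). Apply Lemma 7 repeatedly with tolerance $\delta/(12n)$. If $J$ becomes empty, the state is a solvable linear program, which yields a $1$-solution. After at most $n$ stages we have a $\sigma$-solution $z$ of the initial state, where

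$$\sigma^2\le\big(1+\delta/(12n)\big)^{6n}\le1+\delta.$$

Tracing back through the stages gives points $(u_j,v_j)\in\Gamma_j$ and factors $\alpha_j,\chi_j\in[\sigma^{-1},\sigma]$ with $u_j=\alpha_jx_j$ and $y_j=\chi_jv_j$. Put $\beta_j=\chi_j/\alpha_j$. Then $\tilde g_j(s)=\beta_jg_j(\alpha_js)$ defines a $\delta$-stretch, and

$$y_j\in\chi_j\,\partial g_j(\alpha_jx_j)=\partial\tilde g_j(x_j).$$

Thus $x$, with a dual solution of $\min_{x'\in S}\langle c+y,x'\rangle$, is a Karush–Kuhn–Tucker point of the stretch.

It remains to count the work. A stage adds $O(1)$ marks to each curve, so every cap and every permanent staircase has $O(n)$ segments. Passing from $\Gamma_j$ to $\Gamma'_j$ replaces one arc by at most three axis-parallel pieces, whose endpoints are found by line queries. Every current curve is therefore a list of polynomially many segments and arcs of the original curve. A query to it is answered by finding the relevant piece and, if that piece is an arc, querying the original curve and clipping the answer to the arc.

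By Lemma 6, the tests have size $n^{O(1)}$. By Theorem 3, Step 1 uses $n^{O(1)}+O(n\log(2/\delta))$ linear programs, each with $O(n^2)$ columns. Step 3 uses $O(\log(2n/\delta))$ linear programs, with $O(n\log(2n/\delta))$ division points per curve. Summing over the stages proves the bounds. ∎

## 4 Finite perturbation without a known threshold

For two classes of matrices the linear programs in Theorem 8 can be solved in a data-independent number of real operations. In this section square roots are counted among those operations. We use the following results.

- If the constraint matrix has integer entries of absolute value at most $\Delta\ge1$, a linear program can be solved in a number of operations polynomial in its dimensions and $\log(2\Delta)$, whatever the costs and right-hand side. This is Tardos's theorem [15]; see [4] for real data.
- If a standard-form linear program has at most two nonzeros per column, it can be solved in a number of operations polynomial in its dimensions [3].

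**Theorem 9** *Let the assumptions of Theorem 8 hold. The total number of real operations and queries, including the solution of all linear programs, is polynomial in*

*(a) $n$, $\log(2\Delta)$ and $\log(2/\delta)$, if $A$ has integer entries of absolute value at most $\Delta$;*

*(b) $n$ and $\log(2/\delta)$, if $A$ is a real matrix with at most two nonzeros per column.*

**Proof** Both classes are preserved by copying columns, and by adding the signed unit columns needed to compute Farkas certificates. An upper bound is written as $\xi+\xi'=d$, which keeps the matrix in class (a). In class (b), we also substitute $d-\xi'$ for $\xi$ in one of its two original rows, so that both columns have at most two nonzeros. The result follows from Theorem 8 and the results just quoted. ∎

Part (a) includes multicommodity flows with convex costs on the total arc flows. Part (b) includes convex cost flows with arbitrary gains and losses.

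For powers, the queries are explicit. Let $g_j(s)=d_js^{p_j}$ for $s\ge0$, with $d_j\ge0$ and $1<p_j\le p$. Each query takes one evaluation of a real power and a few arithmetic operations. Using the tolerance $\delta/(2p+2)$, we obtain an exact solution of the same program with each weight $d_j$ changed by a factor of at most $1+\delta$. The dependence on $p$ is polynomial in $\log p$.

We end by returning to finite perturbation. Let $\theta(x)=\langle e,x\rangle+\sum_jg_j(x_j)$, with $e\in\mathbb R^n$. The bounds of Theorem 8 for the objective $\langle c,x\rangle+\epsilon\theta(x)$ do not involve $\epsilon$, and the stretch affects only $\theta$. The same bounds hold for the limiting selection problem, and an admissible threshold is obtained as part of the output.

**Theorem 10** *Let the $g_j$ be as in (1) and finite on $[0,\infty)$. Suppose that $\bar S:=\operatorname{argmin}_{x\in S}\langle c,x\rangle$ is nonempty and that $\theta$ attains its minimum on $\bar S$. Within the bounds of Theorem 8, and of Theorem 9 where it applies, one can compute a function $\tilde\theta(x)=\langle e,x\rangle+\sum_j\tilde g_j(x_j)$ with $\delta$-stretched terms, a point $\bar x$ and a number $\bar\epsilon>0$ such that*

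$$\bar x\in\operatorname*{argmin}_{x\in\bar S}\tilde\theta(x),\qquad\bar x\in\operatorname*{argmin}_{x\in S}\ \langle c,x\rangle+\epsilon\tilde\theta(x)\quad\forall\epsilon\in(0,\bar\epsilon].$$

**Proof** Compute an optimal dual slack $s=c-A^T\pi\ge0$ and put $I=\{j\mid s_j=0\}$. Then $\bar S=\{x\in S\mid x_j=0\text{ for }j\notin I\}$. Apply Theorem 8 to the minimization of $\theta$ on the columns in $I$, after deleting redundant rows. Leave the other $g_j$ unchanged.

By Lemma 4(a), we obtain $\bar x\in\bar S$, a multiplier $\pi'$ and subgradients $y_j\in\partial\tilde g_j(\bar x_j)$, with $y_j=0$ for $j\notin I$, such that $r:=e+y-A^T\pi'$ is nonnegative on $I$ and complementary to $\bar x$. In particular $\bar x$ minimizes $\tilde\theta$ on $\bar S$. Put

$$\bar\epsilon:=\min\big(\{1\}\cup\{-s_j/r_j\mid r_j<0\}\big).$$

This is positive, since $r_j<0$ implies $s_j>0$. For $0<\epsilon\le\bar\epsilon$, the vector

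$$c+\epsilon(e+y)-A^T(\pi+\epsilon\pi')=s+\epsilon r$$

is nonnegative and complementary to $\bar x$. Hence $\bar x$ minimizes $\langle c+\epsilon(e+y),\cdot\rangle$ over $S$, and the subgradient inequality completes the proof. ∎

For $\theta(x)=\sum_jx_j^p$ with $1<p<\infty$, and with the tolerance $\delta/(2p+2)$, the point $\bar x$ solves the linear program exactly. It is the exact least norm solution for a weighted $p$-norm whose weights are all within a factor $1+\delta$ of one.
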